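# Who May Pay Whom on the Internet: Distribution-Free Welfare Guarantees Under a Subscription Revenue Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Two symmetric ISPs cover a Hotelling market and set a per-subscriber fee, of either sign, for each monopolist content provider (CP). Content has no marginal cost. Valuations follow an arbitrary nonnegative distribution with finite mean, are independent of location, and are learned after joining an ISP. Let $\kappa=e^{\pi/(3\sqrt3)}\approx1.83$. For CPs too small to steer users, we determine the worst-case ratio of first-best to equilibrium welfare from content. It is infinite under neutrality, exactly $1+\kappa^2\approx4.35$ without regulation, and exactly $\kappa$ when ISPs may pay CPs but may not charge them. No fixed set of permitted fees does better than $\kappa$. When CPs can steer users through ISP-specific prices, the same guarantees hold in every symmetric equilibrium. For a single such CP, under a tie-breaking convention, one non-neutral ISP facing a neutral rival already secures a quarter of the first best in every pure equilibrium.

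## 1. Introduction

A net-neutrality rule, in the form most often studied, sets the payment between an Internet Service Provider (ISP) and a Content Provider (CP) to zero. It therefore contains two prohibitions: the ISP may not charge the CP, and the ISP may not pay the CP. We ask what each prohibition does to welfare when nothing is assumed about the shape of demand.

Our starting point is the model of Lotfi, Kesidis and Sarkar [1]. There, a CP answers a per-subscriber fee by charging different subscription prices at different ISPs, an ability they call *leverage*. They observe that the welfare conclusions of the literature change from model to model, and that an ISP might end up paying a CP. Their CP must serve every user, and they leave the removal of this requirement open. With the requirement in place, subscription prices exclude nobody, so the main welfare effect of a fee is absent.

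Other comparisons of the two regimes use particular demand or congestion models [3–7]. Outside this debate, it is known that monopoly pricing can destroy almost all surplus [8], that curvature restrictions limit the loss [9], and that a regulator who can cap prices and pay subsidies can control his regret [10]. That a platform maximizes its joint surplus with its single-homing users is Armstrong's competitive bottleneck principle [2]. The resulting problem is that of a country setting a tariff on a foreign monopolist, where a subsidy can be optimal [11]. We know of no earlier constant-factor guarantee for this problem that covers all demand curves.

We keep the ISP competition and the timing of [1], and let CPs exclude users. We replace the location-dependent valuation of [1] by an arbitrary nonnegative one with finite mean, independent of location and learned after joining an ISP. Content is costless to serve, and fees may differ across CPs. For small CPs, Theorem 1 gives the following exact values.

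| Permitted fees | Worst ratio of first-best to equilibrium welfare |
|---|---|
| Zero only (neutrality) | $\infty$ |
| ISPs may charge but not pay | $\infty$ |
| Unrestricted | $1+e^{2\pi/(3\sqrt3)}\approx4.35$ |
| ISPs may pay but not charge | $e^{\pi/(3\sqrt3)}\approx1.83$, the best possible for a fixed set of fees |

Theorems 2–4 treat CPs with leverage. The two finite guarantees hold in every symmetric equilibrium. For a single large CP and a tie-breaking convention, we also prove existence and constant guarantees for all transport costs. These cover pure equilibria with one non-neutral ISP, and mixed equilibria with two non-neutral ISPs and bounded fees.

Section 2 gives the model, Section 3 the backward induction and the theorems, and Section 4 their interpretation. The proofs are in the Appendix.

## 2. Market Model

### The ISPs

ISPs 0 and 1 are located at the ends of $[0,1]$. ISP $j$ has per-connection cost $c$ and charges users $p_j\in\mathbb R$. For each CP it also sets a fee $r_j$ per subscriber. A negative fee is a payment to the CP. A *rule* is a nonempty closed set $A\subseteq\mathbb R$ of permitted fees. Neutrality is $A=\{0\}$.

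### The CPs

There are finitely many CPs, selling independent products at zero marginal cost. Each sets a price $q_j\in\mathbb R\cup\{\infty\}$ at each ISP, where $q_j=\infty$ means withdrawal.

A *large* CP anticipates the effect of her prices on the ISPs' market shares. A *small* CP stands for a continuum of identical negligible CPs, as in the extension suggested in [1]. She takes the shares as given and charges the lowest monopoly price at each ISP.

### The End-Users

A unit mass of users is uniform on $[0,1]$. Users have a common value for the connection and a marginal transport cost $t>0$. After joining an ISP, a user learns her value $\theta\ge0$ for each CP and decides whether to subscribe. The distribution of $\theta$ may differ across CPs. It has finite mean, is independent of location, and is known to the firms.

### Payoffs

Fix one CP. A price $q$ gives users expected surplus $s=\mathbb E(\theta-q)^+$. It attracts a fraction $x\in[\Pr(\theta>q),\Pr(\theta\ge q)]$ of them, where the CP resolves users' indifference. We call $(x,s)$ an *offer*. Withdrawal is the offer $(0,0)$. Define

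$$P(x)=\max\{q:\Pr(\theta\ge q)\ge x\},\qquad R(x)=xP(x),\qquad W(x)=\int_0^xP,$$

with $R(0)=0$. The offer at ISP $j$ creates surplus $W_j=W(x_j)$ per user, which splits into

$$w_j=s_j+r_jx_j\qquad\text{and}\qquad m_j=(q_j-r_j)x_j=W_j-w_j .$$

The *worth* $w_j$ goes to the ISP and its users, and the *margin* $m_j$ goes to the CP. With market shares $n_0$ and $n_1$, the CP earns $n_0m_0+n_1m_1$. ISP $j$ earns $n_j(p_j-c+\sum r_jx_j)$. Unindexed sums run over CPs.

We measure social welfare in excess of its level without content:

$$\Omega=\sum(n_0W_0+n_1W_1)-t\left(n_1-\tfrac12\right)^2. \tag{1}$$

The last term is the extra transport cost of an uneven split. The first-best value is $W^*=\sum\mathbb E\theta$, assumed positive. When we discuss a single CP, $W^*=W(1)$.

### Assumptions about the Market

As in [1], every user joins exactly one ISP. CPs need not serve every user.

Theorems 3 and 4 concern a single large CP, called G, and use one tie-breaking convention, similar to Assumption 1 of [5]:

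**(T)** If G leaves the ISP with the strictly higher fee without users, her offer there has worth at most zero.

The convention costs G nothing, since she can replace an offer of positive worth at an empty ISP by withdrawal. We call a best response *admissible* if it satisfies (T).

### Timing

1. The ISPs simultaneously set the per-subscriber fees.
2. The CPs make their offers.
3. The ISPs set the connection prices.
4. Users join an ISP, learn their values and subscribe.

## 3. The Sub-Game Perfect Equilibrium

### Stages 4 and 3: End-users decide and ISPs set $p_0$ and $p_1$

Let $\mu_j=p_j-c+\sum r_jx_j$ be the mark-up of ISP $j$. Up to a constant and the transport cost, its users receive $\sum w_j-\mu_j$. This is the Hotelling game with quality gap $\Delta=\sum(w_1-w_0)$. We use its standard equilibrium, in which mark-ups are nonnegative. With $T=3t$, ISP 1 has share and profit

$$n_1=\min\left\{1,\max\left\{0,\frac12+\frac{\Delta}{2T}\right\}\right\},\qquad 
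U(\Delta)=\begin{cases}0,&\Delta\le -T,\\ (T+\Delta)^2/(6T),&|\Delta|\le T,\\ \Delta-T/3,&\Delta\ge T.\end{cases}$$

ISP 0 earns $U(-\Delta)$. The function $U$ is convex, is strictly increasing on $[-T,\infty)$, and has $U'(0)=1/3$.

### Stage 2: CPs make their offers

For one CP, let

$$\Pi(r)=\max_{x\in[0,1]}\{R(x)-rx\},$$

and let $X(r)$ be the set of maximizers. It is nonempty and compact because $R$ is upper semicontinuous. A *monopoly offer* is an offer with margin $\Pi(r)$.

| Symbol | Description |
|---|---|
| $\bar x(r)$, $\underline x(r)$ | largest and smallest elements of $X(r)$ |
| $V(r)=W(\bar x(r))$ | surplus at the lowest monopoly price |
| $\varphi(r)=V(r)-\Pi(r)$ | worth at that price |
| $\underline V(r)$, $\underline\varphi(r)$ | the same quantities at $\underline x(r)$ |
| $\omega_+$, $\omega_-$, $\omega$ | maxima of $\varphi$ over $r\ge0$, $r\le0$ and $r\in\mathbb R$ |
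| $\Omega^N=\sum V(0)$ | the highest equilibrium welfare under neutrality |

The function $\Pi$ is continuous and nonincreasing. Revealed preference gives $\underline x(r')\ge\bar x(r)$ for $r'<r$. Hence $X(r)$ is a singleton for all but countably many $r$. Together with the upper semicontinuity of $R$, this ordering also makes $\bar x$, $V$ and $\varphi$ left-continuous and upper semicontinuous.

Since $\Pi(r)\ge-r$, we have $\varphi(r)\le W^*+r$. For $r\ge0$, we have $0\le\underline\varphi(r)\le\varphi(r)\le W(\Pr(\theta\ge r))$, which tends to zero as $r\to\infty$. Thus $\varphi$ attains its maximum on every rule $A$.

A large CP need not make monopoly offers. However, for $\{j,k\}=\{0,1\}$,

$$n_jm_j+n_km_k\le\Pi(r_k)+n_j\big(\Pi(r_j)-\Pi(r_k)\big), \tag{2}$$

with equality for monopoly offers. So if $\Pi(r_j)>\Pi(r_k)$, every best response gives ISP $j$ at least the share that any pair of monopoly offers would give it. Leverage works in favor of the cheaper ISP.

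### Stage 1: ISPs set the fees

Let $\kappa=e^{\pi/(3\sqrt3)}=1.8305\ldots$. Let $\rho(A)$ be the supremum of $W^*/\Omega$ over all equilibria of all markets with small CPs in which both ISPs follow rule $A$.

**Theorem 1.** *If all CPs are small, an equilibrium exists under every rule, and the following hold.*

1. *If $A$ is bounded below, then $\rho(A)=\infty$.*
2. *If $A=\mathbb R$, or $A=(-\infty,b]$ with $b>0$, then $\rho(A)=1+\kappa^2$. Every equilibrium also has $\Omega\ge\Omega^N/(1+\kappa)$, and this constant is tight.*
3. *If $A=(-\infty,b]$ with $b\le0$, then $\rho(A)=\kappa$. Every equilibrium also has $\Omega\ge\Omega^N$.*
4. *Every rule has $\rho(A)\ge\kappa$.*

We now restore leverage. Call a sub-game perfect equilibrium *symmetric* if two conditions hold. First, the ISPs post the same deterministic fees. Second, in every sub-game, a CP who faces the same fee at both ISPs charges the lowest monopoly price at both. Doing so is optimal for her whatever the other CPs do.

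**Theorem 2.** *With any numbers of large and small CPs and any $t>0$, the welfare guarantees in parts 2 and 3 of Theorem 1 hold in every symmetric equilibrium.*

We do not claim that a symmetric equilibrium always exists with large CPs. The next two theorems include existence. The first concerns the market structure of [1].

**Theorem 3.** *Consider a single large CP who obeys (T). Let ISP 0 be neutral, and let ISP 1 follow $A=\mathbb R$ or $A=(-\infty,b]$ with $b\ge0$. For every valuation distribution and every $t>0$, a pure sub-game perfect equilibrium exists, and every such equilibrium has $\Omega\ge W^*/4$.*

**Theorem 4.** *Consider a single large CP who obeys (T). Let both ISPs choose fees in $[-W^*,b]$, where $0\le b<\infty$, and allow randomization in Stages 1 and 2. For every valuation distribution and every $t>0$, a sub-game perfect equilibrium exists, and every such equilibrium has $\mathbb E\Omega\ge W^*/88$. If $b=0$, then $\mathbb E\Omega\ge W^*/21$.*

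The floor in Theorem 4 says that an ISP pays no more per subscriber than the mean value of the content. It scales with demand, unlike the fixed floor in part 1 of Theorem 1.

## 4. Discussion

The guarantees come from two inequalities that hold for every valuation distribution (Lemma 1):

$$\Pi(0)\le\kappa\,\omega_+,\qquad W^*\le\omega_-+\kappa\,\Pi(0).$$

If monopoly profit is a large part of the available surplus, some nonnegative fee gives the ISP and its users a comparable amount. If it is a small part, some nonpositive fee gives them nearly everything. In either case the ISP can secure a constant fraction of the first best for its side of the market.

With small CPs, the two prohibitions in a neutrality rule have opposite effects on the worst case. Forbidding charges improves the ratio from $4.35$ to $1.83$, and forbidding payments makes it infinite. Full deregulation can multiply welfare by an arbitrarily large factor, but can divide it by at most $1+\kappa\approx2.83$.

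In these markets each ISP earns $t/2$ under every rule, so users receive the whole worth. Without regulation, users alone therefore obtain at least $W^*/(1+\kappa^2)$ from content. Replacing neutrality by $A=(-\infty,0]$ is a weak Pareto improvement ex ante, because $\omega_-\ge\varphi(0)$ and $\Pi(r)\ge\Pi(0)$ for $r\le0$.

The guarantees on surplus per connected user use little of the Hotelling model. With small CPs, they hold for any ISP whose payoff strictly increases with its total worth, whatever the number of rivals.

Fees must be allowed to differ across CPs. Add $M>W^*$ CPs with worthless content to the example used for part 1 of Theorem 1. A common fee $r\le-1$ then has negative total worth and is never chosen, so the ratio is again unbounded.

The proofs also use zero marginal cost and the independence of valuations from location. In particular, the valuation model of [1] is not a special case of ours. We do not claim that the constants in Theorems 3 and 4 are tight. Their best values remain open, as does the effect of investment.

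## Appendix

## A. Proofs of Theorems 1 and 2

The two lemmas concern a single CP. Put $Q(z)=1-z+z^2$. Since $Q(z)=Q(1-z)$,

$$\int_0^1\frac{z\,dz}{Q(z)}=\int_0^1\frac{(1-z)\,dz}{Q(z)}=\frac12\int_0^1\frac{dz}{Q(z)}=\frac{\pi}{3\sqrt3}=\ln\kappa. \tag{3}$$

**Lemma 1.** *We have $\Pi(0)\le\kappa\omega_+$ and $W^*\le\omega_-+\kappa\Pi(0)$. Consequently,*

$$W^*\le(1+\kappa^2)\omega,\qquad V(0)\le(1+\kappa)\omega,\qquad W^*\le\kappa\big(\omega_-+\Pi(0)\big). \tag{4}$$

*Proof.* Everything is trivial if $\theta=0$ almost surely, so assume otherwise.

*First inequality.* For $z\in[0,1]$, let
$$h(z)=\max_x\{R(x)-zW(x)\}.$$
This function is convex and Lipschitz. It has $h(0)=\Pi(0)$, and $h(1)=0$ because $R\le W$.

Let $h$ be differentiable at $z\in(0,1)$, and let $x$ be a maximizer. Then $h'(z)=-W(x)$. If $x>0$, optimality and the concavity of $W$ give, for every $y$,

$$R(y)-R(x)\le z\big(W(y)-W(x)\big)\le zP(x)(y-x).$$

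So $x\in X(r)$ for the fee $r=zP(x)\ge0$, and $\Pi(r)=(1-z)R(x)$. Therefore

$$W(x)-(1-z)R(x)\le\varphi(r)\le\omega_+ .$$

The outer inequality also holds if $x=0$. Substituting $R(x)=h(z)+zW(x)$ gives

$$Qh'+(1-z)h+\omega_+\ge0\quad\text{almost everywhere}.$$

For $g(z)=h(z)+\omega_+z$, this reads $Qg'+(1-z)g\ge0$. Hence $g(z)\exp\int_0^z\frac{1-u}{Q(u)}du$ is nondecreasing. By (3), $\Pi(0)=g(0)\le\kappa g(1)=\kappa\omega_+$.

*Second inequality.* We iron the revenue curve, as in [12]. Let

$$\hat R(x)=\inf_r\{\Pi(r)+rx\}.$$

This function is concave and upper semicontinuous, hence absolutely continuous on $[0,1]$. It satisfies $R\le\hat R\le\Pi(0)$, with equalities at $x_m=\bar x(0)>0$. So it is nonincreasing on $[x_m,1]$ and positive on $[x_m,1)$. On $[x_m,1]$, define

$$Y(x)=W^*-\omega_--\int_x^1\frac{\hat R(y)}{y}\,dy\ \le\ W(x)-\omega_- .$$

Let $\hat R$ be differentiable at $x\in(x_m,1)$, and put $r=\hat R'(x)\le0$. Concavity gives $\hat R(x)-rx\ge\Pi(r)$, and the definition of $\hat R$ gives the reverse inequality. For every $r'<r$,

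$$\Pi(r)+(r-r')x=\hat R(x)-r'x\le\Pi(r')\le\Pi(r)+(r-r')\bar x(r').$$

Thus $x\le\bar x(r')$, and left-continuity gives $x\le\bar x(r)$. Since $\varphi(r)\le\omega_-$,

$$Y(x)\le V(r)-\omega_-\le\Pi(r)=\hat R(x)-x\hat R'(x). \tag{5}$$

We must show that $Y(1)\le\kappa\Pi(0)$. This is immediate if $Y(1)\le\hat R(1)$, so suppose otherwise. Since $Y(x_m)\le V(0)-\varphi(0)=\hat R(x_m)$, there is $\xi\in[x_m,1)$ with $Y(\xi)=\hat R(\xi)>0$.

On $[\xi,1]$, the ratio $z=\hat R/Y$ decreases from 1 and stays nonnegative. Using $xY'=\hat R$ and (5), we get $xz'\le z-1-z^2=-Q(z)$ almost everywhere. Hence

$$(\ln Y)'=\frac zx\le-\frac{zz'}{Q(z)}.$$

Integrating and using (3) gives $Y(1)\le\kappa Y(\xi)\le\kappa\Pi(0)$.

Finally, (4) follows from the two inequalities, $V(0)=\varphi(0)+\Pi(0)$ and $\omega_-\ge0$. ∎

Call a fee $r$ *stable* if $\varphi(r')\le\varphi(r)$ for all $r'<r$.

**Lemma 2.** *A stable fee has $V(r)\ge W^*/(1+\kappa^2)$ and $V(r)\ge V(0)/(1+\kappa)$. A stable fee $r\le0$ has $V(r)\ge W^*/\kappa$ and $V(r)\ge V(0)$.*

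*Proof.* For every $r'$,

$$V(r)\ge\varphi(r')+\Pi(\max\{r,r'\}).$$

This follows from stability if $r'<r$, and from the monotonicity of $V$ if $r'\ge r$. Hence $V(r)\ge\omega$. If $r\le0$, taking $r'\le0$ gives $V(r)\ge\omega_-+\Pi(0)\ge V(0)$. Now apply (4). ∎

**Proof of Theorem 1.** An ISP that maximizes each CP's $\varphi$ over $A$ has a nonnegative quality gap, whatever its rival does. Any other choice gives a strictly smaller gap, and hence a strictly smaller profit. So the equilibria are exactly the profiles in which every fee maximizes the corresponding $\varphi$. They exist, and they have $\Delta=0$.

Under the rules of parts 2 and 3, every maximizer is stable. Summing Lemma 2 over CPs proves the guarantees.

The lower bounds use one small CP. Multiplying all values and fees by $L>0$ multiplies $V$, $\Pi$ and $\varphi$ by $L$.

*Part 1.* We use a variant of the equal-revenue example (see [8]). Let $P(x)=2/\varepsilon$ for $x\le\varepsilon$, and $P(x)=1/x$ for $x>\varepsilon$. If $r>-1$ and $x>\varepsilon$, then

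$$R(x)-rx=1-rx<2-r\varepsilon=R(\varepsilon)-r\varepsilon.$$

Thus $V(r)\le2$, whereas $W^*=2+\ln(1/\varepsilon)$. Scale by $L$ so that $A\subset(-L,\infty)$, and let $\varepsilon\to0$. Under neutrality the example also applies to a large CP, who makes a monopoly offer at every ISP that has users.

*The extremal family.* For $\beta\in\{0,1\}$ and $\lambda\ge1$, let $f$ solve

$$f'-f''=\beta+\lambda(f-1),\qquad f(0)=f'(0)=1.$$

Both $f'$ and $f''$ are nonzero solutions of the oscillatory equation $y''-y'+\lambda y=0$. Their zeros are therefore simple and vary continuously with $\lambda$. Let $u^*$ be the first positive zero of $f'$, put $x_0=e^{-u^*}$, and define

$$P(x)=\begin{cases}1/x_0,&x\le x_0,\\ f'(\ln(x/x_0))/x,&x>x_0.\end{cases}$$

For $x>x_0$ we have $W(x)=f(\ln(x/x_0))>1$, and

$$-x^2P'=R-xR'=\beta+\lambda(W-1),\qquad x^2R''=-\lambda R.$$

So $P$ is continuous, nonnegative and nonincreasing, and it defines a valuation distribution. The slope of $R$ changes from $1/x_0$ to $(1-\beta)/x_0$ at $x_0$. Thus $R$ is concave, and strictly so beyond $x_0$.

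If $\bar x(r)>x_0$, then $r$ is at most the left derivative of $R$ at $\bar x(r)$. This gives $\Pi(r)\ge\beta+\lambda(V(r)-1)$, that is,

$$\varphi(r)\le1-\beta-(\lambda-1)\big(V(r)-1\big). \tag{6}$$

If $\bar x(r)\le x_0$, then $V(r)\le1$.

*Tightness in part 2.* Take $\beta=0$ and $\lambda>1$. The fee $1/x_0$ has $\bar x=x_0$, $\Pi=0$ and $\varphi=1$. It is permitted once values are scaled down sufficiently. By (6), every maximizer then has $V=1$ in unscaled units.

At $\lambda=1$,
$$f(u)=1+\tfrac2{\sqrt3}e^{u/2}\sin\tfrac{\sqrt3u}2 .$$
The first positive zero of $f''$, which gives $\bar x(0)$, is $2\pi/(3\sqrt3)$, and there $f=1+\kappa$. Also $u^*=4\pi/(3\sqrt3)$ and $f(u^*)=1+\kappa^2$. As $\lambda\downarrow1$, we therefore get $\Omega^N/\Omega\to1+\kappa$ and $W^*/\Omega\to1+\kappa^2$.

*Part 4, and tightness in part 3.* Take $\beta=1$ and $\lambda>1$. Then $X(0)=\{x_0\}$, so $\varphi$ is continuous at 0, and $\varphi(0)=0$. Fix any $\hat r\in A$, and scale values by $L\to\infty$. In unscaled units, an equilibrium fee has worth at least $\varphi(\hat r/L)\to0$. By (6), its surplus is at most $1+o(1)$. Hence $\rho(A)\ge f(u^*)$.

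At $\lambda=1$,
$$f(u)=\tfrac2{\sqrt3}e^{u/2}\sin\left(\tfrac{\sqrt3u}2+\tfrac\pi3\right),$$
so $u^*=2\pi/(3\sqrt3)$ and $f(u^*)=\kappa$. Letting $\lambda\downarrow1$ gives $\rho(A)\ge\kappa$. ∎

**Proof of Theorem 2.** A symmetric equilibrium has $\Delta=0$ and $\Omega=\sum V(r)$. By Lemma 2, it suffices to show that each fee is stable.

Suppose that $\varphi(r'')>\varphi(r)$ for some CP and some $r''<r$. Then $\bar x(r'')>0$, since otherwise both worths would be zero. By left-continuity, a fee $r'$ slightly below $r''$ has $\varphi(r')>\varphi(r)$. It also has

$$\Pi(r')\ge\Pi(r'')+(r''-r')\bar x(r'')>\Pi(r).$$

Let ISP 1 change only this fee, to $r'$. The other CPs still contribute zero to $\Delta$. If this CP is small, then $\Delta=\varphi(r')-\varphi(r)>0$. If she is large, (2) shows that each of her best responses has $n_1>1/2$. Either way, ISP 1 gains, a contradiction. ∎

## B. Proofs of Theorems 3 and 4

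The offers form a closed connected curve. As the price falls, $x$ and $s$ are nondecreasing along it, and $s\to\infty$. So from any offer, a *price cut* can reach any higher worth without reducing $W$. Also, G's best payoff is nonnegative, because she can withdraw from both ISPs.

**Lemma 3.** *Every best response of G has the following properties.*

1. *If $r_j\le r_k$ and $n_j>0$, then $w_j\ge\underline\varphi(r_j)$ and $W_j\ge\underline V(r_j)$.*
2. *If $r_j<r_k$, then $n_j>0$ and $m_j\ge m_k$. The last inequality is strict if $x_k>0$.*
3. *If $r_j<r_k$ and the response is admissible, then $w_j-w_k\ge\underline\varphi(r_j)-\max\{0,\underline\varphi(r_k)\}$.*

*Moreover, admissible best responses exist, and their graph over any compact set of fee pairs is compact.*

*Proof.* Write G's payoff as $m_k+n_j(m_j-m_k)$.

(1) The claim is clear for a monopoly offer, so let $m_j<\Pi(r_j)$. Suppose that $w_j\le\underline\varphi(r_j)$. Switching to the monopoly offer with quantity $\underline x(r_j)$ weakly raises $n_j$, and raises $m_j$ to $\Pi(r_j)\ge m_k$. This is strictly better. Hence $w_j>\underline\varphi(r_j)$. A price cut from that monopoly offer reaches worth $w_j$ with surplus at least $\underline V(r_j)$. The shares are then unchanged, so optimality gives $W_j\ge\underline V(r_j)$.

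(2) If $x_k>0$, the offer made at $k$ would have worth below $w_k$ at $j$. For small $\varepsilon\in(0,T)$, a price cut brings it to worth $w_k-\varepsilon$, with margin at least $m_k+\varepsilon$ and a positive share. So the best payoff exceeds $m_k$, which forces $n_j>0$ and $m_j>m_k$.

If $x_k=0$, then $m_k=w_k=0$. Were $n_j=0$, a price cut to worth $-T/2$ at $j$ would raise the payoff from zero to a positive value. So $n_j>0$, and $m_j\ge0$ because the payoff is nonnegative.

(3) If $n_k=0$, use part 1 and (T). Otherwise both shares are positive. If $\Pi(r_j)>\Pi(r_k)$, then (2) gives $w_j-w_k\ge\underline\varphi(r_j)-\underline\varphi(r_k)$. If $\Pi(r_j)=\Pi(r_k)$, then $X(r_k)=\{0\}$ and both offers are monopoly offers. So $w_k=0$, and the claim follows.

For the last statement, the offer with greater worth has the larger share. So the payoff is at most $W^*-(w_0+w_1)/2$, and G can restrict herself to $s_0+s_1\le2W^*+|r_0|+|r_1|$. By the maximum theorem, best responses exist and have a compact graph. Withdrawal turns an inadmissible one into an admissible one.

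It remains to show that (T) survives limits. Suppose a limit of admissible responses has $r_j<r_k$, $n_k=0$ and $w_k>0$. Then $w_j>T$. Late terms of the sequence also have $r_j<r_k$, $w_j>T$ and $w_k>0$. They therefore have $x_k>0$, and $n_k>0$ by (T). By part 2, $m_j>m_k$. Withdrawing from $k$ would then earn $m_j$, a strict improvement. This is a contradiction. ∎

**Lemma 4.** *Take a best response and label the ISPs so that $\Delta\ge0$. Put $\Sigma=W_0+W_1$, $d=W_0-W_1$ and $a=n_1-\frac12$. Then $m_1\ge0$, and:*

- *(A) If $m_1\ge m_0$, then $\Delta\le W_1-W_0$ and $\Omega\ge\Sigma/2$.*
- *(B) If $m_1<m_0$, then $\Delta<T$, $d+2\Delta>0$, and*

$$\Omega=\frac\Sigma2-a\left(d+\frac\Delta6\right),\qquad a\le\frac{\Delta}{2(d+2\Delta)}.$$

*Proof.* If $m_1<0$, then $w_1>0$, and $m_0>0$ because the payoff is nonnegative. Withdrawing from ISP 1 would remove a loss and weakly raise $n_0$. So $m_1\ge0$.

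We have $m_0-m_1=d+\Delta$ and, by (1), $\Omega=\Sigma/2-ad-ta^2$. Moreover $ta\le\Delta/6$, with equality when $\Delta\le T$. These facts give (A).

In case (B) we must have $r_0<r_1$. Otherwise G could copy her offer at ISP 0 to ISP 1 and earn at least $m_0$, an improvement. Lemma 3(2) then gives $n_0>0$, so $\Delta<T$. A price cut that raises $w_0$ by a small $\varepsilon$ earns at least

$$m_1+\frac{T-\Delta+\varepsilon}{2T}(m_0-m_1-\varepsilon).$$

Optimality requires $m_0-m_1\le T-\Delta$. Hence $0<d+2\Delta\le T$. Since $a=\Delta/(2T)$, (B) follows. ∎

**Proof of Theorem 3.** Write $r$ for the fee of ISP 1. Note that $w_0\ge0$.

*Existence.* Let G choose an admissible best response with the largest gap, $\Delta^*(r)$. By Lemma 3, $\Delta^*$ is upper semicontinuous. Equal monopoly offers show that $\Delta^*(0)\ge0$.

A positive gap has $m_1\ge0$ by Lemma 4. It is therefore at most $W_1\le W(\Pr(\theta\ge r))$, which tends to zero as $r\to\infty$.

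For $r\le-W^*-T$, Lemma 3(2) gives $w_1>-T$. Every such worth is available at a negative price, with $W_1=W^*$. So $\Delta^*$ is constant on this range.

It follows that $\Delta^*$ attains its maximum on $A$, which gives a pure equilibrium.

*Welfare.* By Lemma 3(3), a negative fee $r'$ at which $X(r')$ is a singleton secures a gap of at least $\varphi(r')-\underline\varphi(0)$. Such fees are dense in $(-\infty,0)$, and $\varphi$ is left-continuous. So every pure equilibrium has

$$\Delta\ge\omega_--\underline\varphi(0)\ge0. \tag{7}$$

Suppose that $r\le0$. G can secure $\Pi(0)$, and $m_0\le\Pi(0)$, so $m_1\ge\Pi(0)\ge m_0$. By (7) and Lemma 3(1), respectively,

$$W_1=m_1+w_0+\Delta\ge\Pi(0)+\omega_--\underline\varphi(0),\qquad W_1\ge\underline V(0)=\Pi(0)+\underline\varphi(0).$$

Adding these and using Lemma 1 gives $2W_1\ge\omega_-+2\Pi(0)\ge W^*$. Lemma 4(A) yields $\Omega\ge W^*/4$.

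Suppose that $r>0$. Lemma 3 gives $w_0\ge\underline\varphi(0)$ and $W_0\ge\Pi(0)$. Since $m_1\ge0$, we have $W_1\ge w_0+\Delta$. Thus $W_1\ge\Delta$, and $W_1\ge\omega_-$ by (7). Lemma 1 and $\kappa<11/6$ give $W^*\le W_1+\frac{11}6W_0$. Therefore

$$\frac\Sigma2-\frac{W^*}4\ge\frac{6W_1+W_0}{24}\ge\max\left\{0,\frac{d+7\Delta}{24}\right\}.$$

This settles case (A) of Lemma 4, and case (B) when $d+\Delta/6\le0$. In the remaining case it suffices that

$$\frac{\Delta(d+\Delta/6)}{2(d+2\Delta)}\le\frac{d+7\Delta}{24}.$$

This is equivalent to $d^2-3d\Delta+12\Delta^2\ge0$, which always holds. ∎

**Proof of Theorem 4.**

*Existence.* We use the theorem of Simon and Zame [14]. Suppose finitely many players have compact metric strategy spaces, and their payoff correspondence is bounded and upper hemicontinuous, with nonempty compact convex values. Then some Borel selection from it defines a game that has a mixed Nash equilibrium.

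To each pair of fees, assign the convex hull of the vectors $(U(-\Delta),U(\Delta))$ generated by admissible best responses. Lemma 3 gives the hypotheses. By measurable selection, G can implement the resulting payoffs by randomizing among those responses.

*Bounds for each outcome.* Let $H=U(\Delta)+U(-\Delta)-2U(0)$. We claim that every best response satisfies

$$\underline V(r_0)+\underline V(r_1)\le2\Sigma,\qquad\Sigma\le\tfrac{24}7\Omega,\qquad H\le\tfrac87\Omega. \tag{8}$$

By Lemma 3(2), some ISP with the lowest fee has users. Lemma 3(1) and the monotonicity of $\underline V$ then give the first inequality.

For the others, label the ISPs as in Lemma 4. The fee floor and the concavity of $W$ give $w_0\ge-W^*x_0\ge-W_0$. Also $w_1\le W_1$, so $\Delta\le\Sigma$.

In case (A), $\Omega\ge\Sigma/2$. In case (B) with $d\le0$, we have $a(d+\Delta/6)\le\Sigma/12$. In case (B) with $d>0$, we have $a\le1/4$ and

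$$ad\le\frac{\Delta d}{2(d+2\Delta)}\le\frac\Sigma6,$$

because the middle expression is nondecreasing in $d$ and $\Delta$, both of which are at most $\Sigma$. In all cases, $\Omega\ge(\frac12-\frac16-\frac1{24})\Sigma=\frac7{24}\Sigma$.

If $\Delta\le T$, then $H=\Delta^2/(3T)\le\Sigma/3\le\frac87\Omega$. If $\Delta>T$, we are in case (A), and $H=\Delta-2T/3\le W_1-T/12=\Omega$. This proves (8).

*A common deviation.* The rest is a smoothness argument in the style of [13].

- If $b>0$, let $r^\circ$ maximize $\varphi$ on $\mathbb R$. Put $B=\omega$ and $\gamma=1+\kappa^2$.
- If $b=0$, let $r^\circ$ maximize $\varphi$ on $(-\infty,0]$, with $r^\circ=0$ if $\omega_-=0$. Put $B=\omega_-+\Pi(0)$ and $\gamma=\kappa$.

In both cases $V(r^\circ)\ge B$, and $W^*\le\gamma B$ by (4). The bound $\varphi(r)\le W^*+r$ shows that $r^\circ>-W^*$. Every permitted fee $r$ satisfies

$$\varphi(r^\circ)-\max\{0,\underline\varphi(r)\}\ge B-\underline V(r). \tag{9}$$

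For $b=0$, this uses $\Pi(r)\ge\Pi(0)$ and $\underline V(r)\ge\Pi(0)$.

If $r^\circ>b$, every permitted fee has $\underline V(r)\ge B$. Then (8) gives $\Omega\ge7B/24$, which suffices. So assume $r^\circ\le b$, and fix $\varepsilon>0$. Choose a permitted $r'<r^\circ$ such that $X(r')$ is a singleton, $\varphi(r')\ge\varphi(r^\circ)-\varepsilon$, and neither ISP plays $r'$ with positive probability.

Let ISP 1 deviate to $r'$. If $r_0>r'$, Lemma 3(3) and (9) show that its gap is at least $B-\underline V(r_0)-\varepsilon$. If $r_0<r'$, Lemma 3(2) shows that its gap is at least $W_1-W_0\ge-\gamma B$, and in this case $\underline V(r_0)\ge B$. So almost surely its gap is at least

$$B-(1+\gamma)\underline V(r_0)-\varepsilon.$$

The same argument applies to ISP 0. Use $U(\Delta)\ge U(0)+\Delta/3$, add the two equilibrium inequalities, and let $\varepsilon\to0$. This gives

$$3\,\mathbb EH\ge2B-(1+\gamma)\,\mathbb E\big[\underline V(r_0)+\underline V(r_1)\big].$$

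By (8), $2B\le\frac{24}7(3+2\gamma)\,\mathbb E\Omega$. Therefore

$$W^*\le\tfrac{12}7\gamma(3+2\gamma)\,\mathbb E\Omega.$$

The coefficient is below 88 for $\gamma=1+\kappa^2$, and below 21 for $\gamma=\kappa$. ∎
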